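\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\MSE}{\mathcal{M}_0^{\mathrm{SE}}}
\newcommand{\MH}{\mathcal{M}_0^{\mathrm{H}}}
\newcommand{\MNS}{\mathcal{M}_0^{\mathrm{QNS}}}
\newcommand{\CSE}{\mathcal{C}_0^{\mathrm{SE}}}
\newcommand{\CNS}{\mathcal{C}_0^{\mathrm{QNS}}}

\begin{document}

\title{A Tur\'an bound for the entanglement-assisted zero-error classical capacity
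of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider any finite-dimensional quantum channel with input dimension $d$
and noncommutative graph $S$.
We prove that its entanglement-assisted zero-error classical capacity
is at least $\log(d^2/\dim S)$.
This is a quantum analogue of Tur\'an's theorem,
and it is attained in every input dimension.
It follows that the largest asymptotic advantage of
quantum non-signalling correlations over shared entanglement,
as a supremum over channels with a given $\dim S$, is exactly $\log\dim S$.
A single use of the channel carries at least $d^2/(9\dim S)$ messages without error.
If the encoding may fail in a way known to the sender,
and each message is counted with its probability of success,
then the supremum of this count is at least $d^2/\dim S$, with no loss in the constant.
Our proof of the last bound uses embezzling states,
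and we show that it can fail when only maximally entangled states are allowed.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The number of messages that one use of a classical channel carries without error
is the independence number of its confusability graph~\cite{Shannon56}.
This number is hard to compute, but Tur\'an's theorem~\cite{Turan41}
gives a guarantee which requires only counting:
a graph with $d$ vertices and $e$ edges has independence number at least $d^2/(d+2e)$.
The Gilbert-Varshamov bound of coding theory is a special case.

For a quantum channel with Kraus operators $E_i$,
the place of the confusability graph is taken by the noncommutative graph
$S=\mathrm{span}\{E_i^\dagger E_j\}$~\cite{DSW13}.
Zero-error communication can be improved
by shared entanglement~\cite{Duan09,CLMW10,LMMOR12},
and further by quantum non-signalling (QNS) correlations~\cite{CLMW11,DW16}.
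We write $\MSE$ and $\MNS$ for the corresponding one-shot numbers of messages,
and $\CSE$ and $\CNS$ for the asymptotic capacities.
Several upper bounds on these capacities are available~\cite{DSW13,DW16,LL26,Li26},
but little is known about the existence of entanglement-assisted codes
for a channel with no special structure.

Park and Lee~\cite{PL16} solved the case of channels from a qubit to a qubit.
They found that
\begin{equation}\label{eq:PL}
\MSE=\MNS=\frac{4}{\dim S},\qquad \CSE=\log\frac{4}{\dim S}.
\end{equation}
Since $\dim S=d+2e$ for a classical channel,
their formula and Tur\'an's bound are the same expression, $d^2/\dim S$,
where $d$ is the input dimension.
The $d^2$ messages of dense coding~\cite{BW92} are a third instance.
This raises the question whether entanglement achieves $d^2/\dim S$ for every channel.

The earlier general bounds that we know of are far from this value.
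Write $m=\dim S$.
One has $\MSE\ge2$ whenever $m<d^2$~\cite{Duan09,DSW13}.
Knill, Laflamme, and Viola~\cite{KLV00} constructed unassisted classical codes
of size $\lceil d/m\rceil$ and quantum codes of dimension about $d/m^2$
(see also Ref.~\cite{Weaver19}),
and the latter give about $d^2/m^4$ messages by dense coding.
Liu~\cite{Liu26} recently showed that a qubit can be protected whenever $m<d$.
However, no general theorem can provide unassisted quantum codes
of dimension above $\lceil d/m\rceil$~\cite{Weaver19},
so dense coding over such codes cannot guarantee more than $\lceil d/m\rceil^2$ messages.
Entanglement-assisted Gilbert-Varshamov bounds are known for Pauli errors~\cite{GHMR19},
where the problem reduces to counting in a finite group.

In this paper, we prove for every finite-dimensional channel that
\begin{equation}\label{eq:main}
\CSE\ge\log\frac{d^2}{\dim S},\qquad \MSE\ge\frac{d^2}{9\dim S}.
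\end{equation}
The first bound is attained in every input dimension,
and the second has the best possible order for every pair $(d,m)$.
We then remove the constant $9$ for heralded codes,
in which the sender may learn that the encoding has failed
and each message is counted with its probability of success.
This sharp one-shot bound is approached with embezzling states,
and we give channels for which maximally entangled states of any dimension fall short of it.
Finally, we determine how far the two resources compared in Ref.~\cite{PL16} can differ
asymptotically.
The supremum of $\CNS-\CSE$ is $\log m$ over channels with $\dim S=m$,
and it is $2\log\ell$ over channels with $\ell$ Kraus operators.

Section~\ref{sec:lower} contains the lower bounds,
and Section~\ref{sec:tight} examines their tightness.
The comparison with QNS correlations is made in Section~\ref{sec:QNS}.
Section~\ref{sec:conclusion} gives a summary and the questions left open.

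%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The entanglement-assisted zero-error classical capacities of arbitrary channels}
\label{sec:lower}

In this section, we prove the bounds~(\ref{eq:main}) and their heralded version.

All Hilbert spaces, including those of shared states, are finite-dimensional,
and $\log$ is taken to base two.
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm.
An {\em operator system} is a complex space of operators
which contains $I$ and is closed under adjoints.
The noncommutative graphs of channels are exactly
the operator systems~\cite{Duan09,CCH11}.
Throughout, $\cN$ is a channel from $A=\Complex^d$ to $B$,
$S$ is its noncommutative graph, and $m=\dim S$.
We use the following standard description of entanglement-assisted codes~\cite{DSW13},
in which $R$ is the receiver's half of the shared state.

\begin{Lem}\label{Lem:SE}
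$\MSE(\cN)$ is the largest $M$ for which there are a system $R$, a state $\sigma$ on $R$,
and positive semidefinite operators $\rho_1,\dots,\rho_M$ on $A\otimes R$ such that
\begin{align}
&\rho_j(s\otimes I)\rho_l=0\quad (s\in S,\ j\ne l), \label{eq:orth}\\
&\Tr_A\rho_j=\sigma\quad (1\le j\le M). \label{eq:marg}
\end{align}
\end{Lem}

The asymptotic capacity is
$\CSE(\cN)=\lim_{n}\frac1n\log\MSE(\cN^{\otimes n})$.
We call two vectors of $A\otimes R$ {\em $S$-orthogonal}
if $\bra{x}s\otimes I\ket{y}=0$ for all $s\in S$.

\subsection{Codes with a controlled marginal}

A {\em code} for an operator system $T\subset\cL(\cH)$ is the range of an isometry
$V:\Complex^k\to\cH$ such that $V^\dagger tV\in\Complex I$ for all $t\in T$.
This is the Knill-Laflamme condition~\cite{KL97}.
If $\ket{v_1},\dots,\ket{v_k}$ is an orthonormal basis of a code for $S\otimes I_R$,
then the $k^2$ dense coding vectors
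\begin{equation}\label{eq:dense}
\ket{x_{ab}}=\frac1{\sqrt k}\sum_{l=1}^k e^{2\pi i al/k}\ket{v_l}\ket{l+b}
\quad(a,b\in\mathbb{Z}_k)
\end{equation}
in $A\otimes R\otimes\Complex^k$ are mutually $S$-orthogonal.
The difficulty in using them is to control the receiver's marginal.

Our tool for this is the next lemma.
The idea of excluding a positive minimum of an error function
by adding its curvatures along several variations is due to Liu~\cite{Liu26},
who used it for unassisted two-dimensional codes.
Variational proofs of Tverberg's theorem~\cite{Roudneff01} are in a similar spirit.

\begin{Lem}\label{Lem:code}
Let $T\subset\cL(\cH)$ be an operator system of dimension $q$,
let $\cF\subset\cH$ be a subspace, and let $k\ge1$.
Let $\Lambda:\cL(A)\to\cL(\cH)$ be a linear map which preserves Hermiticity
and satisfies $\|\Lambda(F)\|\le L\|F\|$ for Hermitian $F$.
Suppose that for every $\mu\ge0$ on $A$,
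the operator $\Lambda(\mu)$ has more than $\dim\cF+qk$ nonpositive eigenvalues,
counted with multiplicity.
Then $T$ has a $k$-dimensional code orthogonal to $\cF$ whose projection $P$ satisfies
\[
\Lambda^*(P)\le 2dL\,I_A,
\]
where $\Lambda^*$ is the Hilbert-Schmidt adjoint of $\Lambda$.
\end{Lem}
\begin{proof}
Let $t_1,\dots,t_q$ be a Hermitian basis of $T$.
For a Hermitian matrix $X$,
let $X^\circ$ be its traceless part and $X_\pm\ge0$ its positive and negative parts.
The hypothesis implies $\dim\cF^\perp>k$.
On the compact set of isometries $V:\Complex^k\to\cF^\perp$, define
\[
f(V)=\sum_{\alpha=1}^q\|(V^\dagger t_\alpha V)^\circ\|_2^2,\quad
g(V)=\|\Lambda^*(VV^\dagger)_+\|_2^2 .
\]
Fix $\kappa>0$, and let $V$, with columns $\ket{v_j}$, minimize $\kappa f+g$.
Put $\mu=\Lambda^*(VV^\dagger)_+$.

The space spanned by $\cF$ and the vectors $t_\alpha\ket{v_j}$
has dimension at most $\dim\cF+qk$.
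Hence there is a unit vector $\ket w$ orthogonal to it with
\begin{equation}\label{eq:w}
\bra w\Lambda(\mu)\ket w\le0.
\end{equation}
Let $V_{j,\theta}$ be obtained from $V$
by replacing $\ket{v_j}$ with $\cos\theta\ket{v_j}+\sin\theta\ket w$.
Since $I\in T$, this is again an isometry into $\cF^\perp$.
For $\phi=f$ or $g$, set
\[
\Delta\phi=\sum_{j=1}^k\left[\frac{\phi(V_{j,\theta})+\phi(V_{j,-\theta})}{2}-\phi(V)\right].
\]
By minimality, $\kappa\Delta f+\Delta g\ge0$ for all $\theta$.

We first compute $\Delta f$.
Let $B_\alpha=V^\dagger t_\alpha V$, $b_\alpha=\bra wt_\alpha\ket w$,
and $\Pi_j=\ket j\bra j$.
Since $V^\dagger t_\alpha\ket w=0$, we have, up to $O(\theta^4)$,
\[
V_{j,\theta}^\dagger t_\alpha V_{j,\theta}
=B_\alpha+\theta^2\Big(b_\alpha\Pi_j-\frac{\Pi_jB_\alpha+B_\alpha\Pi_j}{2}\Big).
\]
The coefficients of $\theta^2$ sum over $j$ to $b_\alpha I-B_\alpha$,
whose traceless part is $-B_\alpha^\circ$. Thus
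\begin{equation}\label{eq:Df}
\Delta f=-2\theta^2f(V)+O(\theta^4).
\end{equation}

We next bound $\Delta g$.
The number $\|X_+\|_2$ is the distance from $X$ to the negative semidefinite cone.
Therefore, for Hermitian $X$ and $Y$,
\begin{align}
\|(X+Y)_+\|_2^2&\le\|X+Y+X_-\|_2^2\nonumber\\
&=\|X_+\|_2^2+2\Tr X_+Y+\|Y\|_2^2. \label{eq:smooth}
\end{align}
We apply this with $X=\Lambda^*(VV^\dagger)$
and $X+Y=\Lambda^*(V_{j,\theta}V_{j,\theta}^\dagger)$. Here
\[
Y=\theta C_j+\theta^2\Lambda^*\big(\ket w\bra w-\ket{v_j}\bra{v_j}\big)+O(\theta^3),
\]
where $C_j=\Lambda^*(\ket w\bra{v_j}+\ket{v_j}\bra w)$.
The terms linear in $\theta$ cancel between $\theta$ and $-\theta$.
Using Eq.~(\ref{eq:w}) and $\Tr\mu\Lambda^*(VV^\dagger)=g(V)$, we obtain
\begin{equation}\label{eq:Dg}
\Delta g\le\theta^2\Big(-2g(V)+\sum_j\|C_j\|_2^2\Big)+O(\theta^3).
\end{equation}
If $\{F_\beta\}$ is an orthonormal Hermitian basis of $\cL(A)$,
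then Bessel's inequality gives
\[
\sum_j\|C_j\|_2^2
\le4\sum_{\beta}\sum_j|\bra{v_j}\Lambda(F_\beta)\ket w|^2\le4d^2L^2 .
\]

Letting $\theta\to0$ in Eqs.~(\ref{eq:Df}) and~(\ref{eq:Dg}), we find
\[
\kappa f(V)+g(V)\le2d^2L^2 .
\]
Now let $\kappa\to\infty$ and take a limit point of the minimizers.
It satisfies $f=0$ and $g\le2d^2L^2$, so its range is the required code.
\end{proof}

With $\Lambda=0$ and $\cF=0$, the lemma gives a $k$-dimensional code when $qk<\dim\cH$.
This special case belongs to the unassisted theory of Refs.~\cite{KLV00,Weaver19,Liu26},
and it serves here only as a step towards the assisted results.

\subsection{Deterministic encodings}

\begin{Def}\label{Def:EAQ}
An {\em isometric entanglement-assisted quantum code} of dimension $k$ for $S$
is an isometry $V:\Complex^k\to A\otimes R$ such that, for some state $\sigma$ on $R$,
\begin{align}
V^\dagger(s\otimes I)V&\in\Complex I &&(s\in S),\label{eq:EA1}\\
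V^\dagger(I\otimes X)V&=\Tr(\sigma X)\,I &&(X\in\cL(R)).\label{eq:EA2}
\end{align}
Its {\em Schmidt rank} is the rank of $\sigma$.
\end{Def}

This is the setting of Ref.~\cite{BDH06}, with an arbitrary pure shared state.
Indeed, restrict $R$ to the support of $\sigma$, of dimension $r$,
and let $\ket\Phi=\sum_{z=1}^r\ket z\ket z$.
There are unique $d\times r$ matrices $W_l$ with
\begin{equation}\label{eq:W}
V\ket l=(W_l\otimes\sigma^{1/2})\ket\Phi .
\end{equation}
Eq.~(\ref{eq:EA2}) says that $W=(W_1,\dots,W_k)$ is an isometry.
The sender applies $W$ to the message together with
her half of $(I\otimes\sigma^{1/2})\ket\Phi$,
and Eq.~(\ref{eq:EA1}) allows exact recovery.

\begin{Thm}\label{Thm:oneshot}
Let $k$ and $r$ be positive integers with
\begin{equation}\label{eq:count}
k(m+r^2-1)<dr .
\end{equation}
Then $S$ has an isometric entanglement-assisted quantum code
of dimension $k$ and Schmidt rank at most $r$.
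In particular, such a code exists whenever $k\le d/(2\sqrt m)$,
with $r=\lfloor\sqrt m\rfloor$. Moreover,
\begin{equation}\label{eq:oneshot}
\MSE(\cN)\ge\max\left\{\Big\lfloor\frac{d}{2\sqrt m}\Big\rfloor^2,\ \frac{d^2}{9m}\right\}.
\end{equation}
\end{Thm}
\begin{proof}
Let $R=\Complex^r$.
Eqs.~(\ref{eq:EA1}) and~(\ref{eq:EA2}) say exactly that the range of $V$ is a code for
\[
T=S\otimes I_R+I_A\otimes\cL(R).
\]
The two families of constraints add instead of multiplying, so that $\dim T=m+r^2-1$.
The first claim thus follows from Lemma~\ref{Lem:code} with $\Lambda=0$ and $\cF=0$.
For $r=\lfloor\sqrt m\rfloor$ we have $(\sqrt m-r)^2<1$,
that is, $m+r^2-1<2r\sqrt m$.
Hence Eq.~(\ref{eq:count}) holds for $k\le d/(2\sqrt m)$.

By Eq.~(\ref{eq:EA2}), the columns of $V$ satisfy
$\Tr_A\ket{v_l}\bra{v_{l'}}=\delta_{ll'}\sigma$.
The $k^2$ vectors in Eq.~(\ref{eq:dense}) therefore have the common marginal
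$\sigma\otimes I/k$, and $\MSE(\cN)\ge k^2$ by Lemma~\ref{Lem:SE}.

It remains to show that $\MSE(\cN)\ge x^2/9$, where $x=d/\sqrt m$.
This is trivial for $x\le3$.
For $x\ge4$, the integer $k=\lfloor x/2\rfloor$ is at least two,
and so $x<2k+2\le3k$.
For $3<x<4$, it is enough to recall why $\MSE(\cN)\ge2$ when $m<d^2$.
Take a Hermitian $X\ne0$ orthogonal to $S$, and write $X=U|X|$ with $U$ unitary.
With $R=\Complex^d$, the vectors $(|X|^{1/2}\otimes I)\ket\Phi$
and $(U|X|^{1/2}\otimes I)\ket\Phi$ are $S$-orthogonal and have the same marginal on $R$.
\end{proof}

The channel $\cN^{\otimes n}$ has input dimension $d^n$,
and its noncommutative graph $S^{\otimes n}$ has dimension $m^n$.
The constant in Eq.~(\ref{eq:oneshot}) therefore disappears in the limit.

\begin{Cor}\label{Cor:rate}
For every channel $\cN$,
\[
\CSE(\cN)\ge\log\frac{d^2}{\dim S}.
\]
In particular, $\CSE(\cN)\ge2\log(d/\ell)$ if $\cN$ has $\ell$ Kraus operators.
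\end{Cor}

\subsection{Heralded encodings}

We now show that $d^2/m$ itself is a one-shot bound
if the equality~(\ref{eq:marg}) is relaxed to an inequality.

\begin{Def}\label{Def:heralded}
A {\em heralded code} consists of a state $\sigma$ on a system $R$
and finitely many positive semidefinite operators $\rho_j$ on $A\otimes R$
which satisfy Eq.~(\ref{eq:orth}) and
\[
\Tr_A\rho_j\le\sigma\quad\text{for all }j .
\]
Its {\em size} is $\sum_j\Tr\rho_j$,
and $\MH(\cN)$ is the supremum of the sizes of all heralded codes.
\end{Def}

A sender holding a purification of $\sigma$ can, for message $j$,
apply a two-outcome instrument whose successful branch prepares $\rho_j$.
She succeeds with probability $\Tr\rho_j$ and knows whether she did.
When she succeeds, the receiver finds $j$ with certainty;
otherwise nothing is promised.
Heralding alone gives no advantage,
since for $\dim R=1$ the largest size is the unassisted one-shot number of messages.
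The definition is modelled on the projective packing number of a graph~\cite{Roberson13},
and it is compared with the activated QNS capacity in Section~\ref{sec:QNS}.

\begin{Thm}\label{Thm:heralded}
For every channel $\cN$,
\[
\MH(\cN)\ge\frac{d^2}{\dim S}.
\]
\end{Thm}
\begin{proof}
Fix an integer $n\ge2$, and put
\[
N=d^2n,\qquad k=4dN,\qquad \nu=4dnm,
\]
so that $mk=d^2\nu$.
Let $R=\Complex^N\otimes\Complex^\nu$ and
\[
G=\mathrm{diag}(1,2,\dots,N)\otimes I_\nu .
\]
We claim that there are mutually $S$-orthogonal $k$-dimensional codes
$\cQ_2,\dots,\cQ_n$ for $S\otimes I_R$ whose projections $P_u$ satisfy
\begin{equation}\label{eq:layer}
\Tr_R[(I\otimes G)P_u]\le k(u+1)I_A .
\end{equation}

Suppose that the codes with index below $u$ have been found.
We apply Lemma~\ref{Lem:code} with $T=S\otimes I_R$ and
\begin{align*}
\cF&=\mathrm{span}\{t\ket v:t\in T,\ \ket v\in\cQ_{u'},\ 2\le u'<u\},\\
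\Lambda(F)&=F\otimes G-u(\Tr F)\,I .
\end{align*}
Then $\dim\cF+mk\le(u-1)d^2\nu$.
Since $ud\le N$, we may take $L=2N$.

To check the hypothesis of the lemma,
let $\mu$ be a state on $A$ with eigenvalues $\mu_1,\dots,\mu_d$.
The number of nonpositive eigenvalues of $\Lambda(\mu)$ is $\nu c$, where
\[
c=\#\{(a,y):1\le a\le d,\ 1\le y\le N,\ \mu_ay\le u\}.
\]
If $\mu_a\le u/N$ for some $a$, then $c\ge N\ge ud^2$.
Otherwise, the Cauchy-Schwarz inequality $\sum_a1/\mu_a\ge d^2$ gives
\[
c=\sum_{a=1}^d\Big\lfloor\frac u{\mu_a}\Big\rfloor>ud^2-d .
\]
In both cases $c>(u-1)d^2$, as required.
The hypothesis for every $\mu\ge0$ follows by scaling,
all eigenvalues being nonpositive when $\mu=0$.
The lemma now gives a code $\cQ_u$ orthogonal to $\cF$ with
\[
\Tr_R[(I\otimes G)P_u]-ukI_A\le4dN\,I_A=kI_A .
\]
This proves the claim.

Let $R'=R\otimes\Complex^k$ and $G'=G\otimes I_k$.
For each $u$, form the $k^2$ vectors of Eq.~(\ref{eq:dense}) from $\cQ_u$
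and divide them by $\sqrt{u+1}$.
All the vectors obtained in this way are mutually $S$-orthogonal.
If $\ket x$ is one of those coming from $\cQ_u$,
then the marginal of $(I\otimes G')^{1/2}\ket x$ on $A$ is
\[
\frac{\Tr_R[(I\otimes G)P_u]}{k(u+1)}\le I_A .
\]
The two marginals of a vector have the same nonzero eigenvalues,
so its marginal on $R'$ is also at most the identity.
In other words,
\[
\Tr_A\ket x\bra x\le(G')^{-1}.
\]

Let $H_j=\sum_{y=1}^j1/y$, and $Z=\Tr(G')^{-1}=k\nu H_N$.
The operators $\ket x\bra x/Z$ form a heralded code with $\sigma=(G')^{-1}/Z$.
Its size is
\[
\frac{k^2}{Z}\sum_{u=2}^n\frac1{u+1}
=\frac{d^2}{m}\cdot\frac{H_{n+1}-3/2}{H_{d^2n}},
\]
which tends to $d^2/m$ as $n\to\infty$.
\end{proof}

\begin{Rem}
The shared state in this proof is the embezzling state of van Dam and Hayden~\cite{vDH03}
tensored with a maximally entangled state.
It depends on the channel only through $d$ and $m$.
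\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tightness of the bounds}
\label{sec:tight}

In this section, we give channels which attain
Corollary~\ref{Cor:rate} and Theorem~\ref{Thm:heralded}.
We then show that the quantum codes of Theorem~\ref{Thm:oneshot} are nearly optimal,
among isometric codes, for almost every noncommutative graph.
Lastly, we show that the shared state in Theorem~\ref{Thm:heralded}
cannot in general be taken maximally entangled.

\subsection{Algebras}

The extremal graphs for Tur\'an's bound are disjoint unions of equal cliques.
Their role is played here by matrix algebras.
The capacity of an algebra comes from a standard dense coding argument,
which we include because we need it for heralded codes.
It uses the well-known inequality
\begin{equation}\label{eq:dom}
X\le b\,I_b\otimes\Tr_{\Complex^b}X
\qquad(X\ge0\text{ on }\Complex^b\otimes R).
\end{equation}

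\begin{Lem}\label{Lem:algebra}
If $S=\bigoplus_i\cL(\Complex^{a_i})\otimes I_{b_i}$, then
\[
\MSE(\cN)=\MH(\cN)=2^{\CSE(\cN)}=\sum_ib_i^2 .
\]
\end{Lem}
\begin{proof}
Dense coding in each block gives $\MSE(\cN)\ge\sum_ib_i^2$.
Conversely, take a heralded code.
Let $\tau_{ij}$ be obtained by compressing $\rho_j$ to the $i$th block
and tracing out $\Complex^{a_i}$.
For fixed $i$, the support projections $\Pi_{ij}$ of the $\tau_{ij}$
are mutually orthogonal by Eq.~(\ref{eq:orth}),
and $\tau_{ij}\le b_iI\otimes\sigma$ by Eq.~(\ref{eq:dom}). Hence
\[
\sum_j\Tr\tau_{ij}\le b_i\sum_j\Tr\Pi_{ij}(I\otimes\sigma)\le b_i^2 .
\]
Summing over $i$ gives $\MH(\cN)\le\sum_ib_i^2$.
The tensor powers of $S$ are algebras of the same form,
and $\sum_ib_i^2$ is multiplicative.
\end{proof}

\begin{Prop}\label{Prop:tight}
If $S$ is as in Lemma~\ref{Lem:algebra} and $a_i/b_i$ does not depend on $i$,
then equality holds in Corollary~\ref{Cor:rate} and Theorem~\ref{Thm:heralded}.
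Moreover, for all $1\le m\le d^2$,
\[
\frac{d^2}{9m}\le\min_{\cN}\MSE(\cN)\le\frac{3d^2}{m},
\]
where the minimum is over channels with input dimension $d$ and $\dim S=m$.
\end{Prop}
\begin{proof}
If $a_i=\gamma b_i$, then $d=\gamma\sum_ib_i^2$ and $\dim S=\gamma^2\sum_ib_i^2$,
which proves the first claim.

Enlarging $S$ cannot increase $\MSE$.
For the upper bound it is thus enough to find a suitable algebra of dimension at most $m$.
If $m\le d$, take $m$ blocks with $a_i=1$ and $b_i\le\lceil d/m\rceil$.
Then $\sum_ib_i^2\le d\lceil d/m\rceil\le2d^2/m$.
If $m>d$, let $a=\lfloor m/d\rfloor\ge m/(2d)$,
and take $\lceil d/a\rceil$ blocks with $b_i=1$ and $a_i\le a$.
This algebra has dimension at most $ad\le m$,
and $\sum_ib_i^2\le2d^2/m+1\le3d^2/m$.
\end{proof}

\subsection{Generic noncommutative graphs}

An $m$-dimensional operator system on $A$ is determined by its traceless Hermitian part,
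which is an $(m-1)$-dimensional subspace of $\mathbb{R}^{d^2-1}$.
Below, ``almost every'' refers to the invariant measure
on the Grassmannian $\mathcal{G}$ of such subspaces.

\begin{Prop}\label{Prop:generic}
For almost every $m$-dimensional operator system on $\Complex^d$,
the largest dimension $k$ of an isometric entanglement-assisted quantum code,
of any Schmidt rank, satisfies
\[
\Big\lfloor\frac{d}{2\sqrt m}\Big\rfloor^2\le k^2\le\Big\lceil\frac{d^2}{m}\Big\rceil .
\]
\end{Prop}
\begin{proof}
The lower bound is in Theorem~\ref{Thm:oneshot}.
For the upper bound, fix $k$ and the Schmidt rank $r$, and take $R=\Complex^r$.
Since $W$ in Eq.~(\ref{eq:W}) is an isometry, $kr\le d$,
and there are finitely many cases.
The maps $V$ satisfying Eq.~(\ref{eq:EA2}) with $\sigma>0$
are parametrized by the pairs $(W,\sigma)$.
They form a manifold $\mathcal{V}$ of real dimension $2dkr-k^2r^2+r^2-1$.

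For $V\in\mathcal{V}$, the map $X\mapsto V^\dagger(X\otimes I)V$ is onto $\cL(\Complex^k)$,
because it sends $W(Y\otimes I_r)W^\dagger$ to $Y$.
So the traceless Hermitian $X$ with scalar image form a subspace of codimension $k^2-1$.
The pairs $(V,S)$ satisfying Eq.~(\ref{eq:EA1}), if there are any,
therefore form a smooth bundle over $\mathcal{V}$ of total dimension
\[
\dim\mathcal{V}+\dim\mathcal{G}-(m-1)(k^2-1).
\]
The group $(\mathrm{U}(k)\times\mathrm{U}(r))/\mathrm{U}(1)$, of dimension $k^2+r^2-1$,
acts on this bundle by $V\mapsto(I\otimes U')VU^\dagger$ without changing $S$.
The action is free, since $V$ is injective
when regarded as a map from $\Complex^k\otimes R^*$ to $A$.
By Sard's theorem, the projection of the bundle to $\mathcal{G}$ has measure zero unless
\[
(m-1)(k^2-1)\le2dkr-k^2r^2-k^2 .
\]
The right-hand side is at most $d^2-k^2$.
Thus $m(k^2-1)\le d^2-1$, which is equivalent to $k^2\le\lceil d^2/m\rceil$.
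\end{proof}

\subsection{Maximally entangled states}

\begin{Thm}\label{Thm:maxent}
Let $d$ be a multiple of three, and let $S=\mathrm{span}\{I,s\}$ with
$s=\mathrm{diag}(d^{-1},d^{-2},\dots,d^{-d})$.
Every heralded code for $S$ in which $\sigma$ is maximally mixed, of any dimension,
has size at most
\[
\frac{5-\ln3}{9}\,d^2+6d<0.434\,d^2+6d .
\]
For $d\ge93$, this is smaller than $d^2/\dim S=d^2/2$.
\end{Thm}
\begin{proof}
Let $\sigma=I/r$.
Write $r\rho_j=V_jV_j^\dagger$,
where $V_j=\sum_{a=1}^d\ket a\otimes V_{ja}$ is injective,
and set $T_a=\bigoplus_jV_{ja}^\dagger V_{ja}$.
Since $\sum_aV_{ja}V_{ja}^\dagger\le I$, we have $0\le T_a\le I$.
The size of the code is $\sum_a\Tr T_a/r$.
The ranges of the $V_j$ are mutually orthogonal,
so the $T_a$ act on a space of dimension at most $dr$.

Let $h=\mathrm{diag}(h_1,\dots,h_d)$ be either $I$ or $s$, acting on $A$.
By Eq.~(\ref{eq:orth}), the projections
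$h^{1/2}V_j(V_j^\dagger hV_j)^{-1}V_j^\dagger h^{1/2}$ are mutually orthogonal.
Taking the trace of their sum against $\ket a\bra a\otimes I$, we obtain
\begin{equation}\label{eq:rows}
\Tr\Big[h_aT_a\Big(\sum_bh_bT_b\Big)^{-1}\Big]\le r\qquad(1\le a\le d).
\end{equation}

We first use $h=s$.
Let $U_i=T_1+\dots+T_i$ and $X=\sum_{a\le i}d^{-a}T_a$.
Since $\sum_{a>i}d^{-a}T_a\le2d^{-i-1}I$,
summing Eq.~(\ref{eq:rows}) over $a\le i$ gives
$\Tr X(X+2d^{-i-1})^{-1}\le ir$.
As $X\ge d^{-i}U_i$, it follows that
\[
\Tr U_i(U_i+2/d)^{-1}\le ir .
\]
Hence $U_i$ has at most $(1+2/d)ir\le(i+2)r$ eigenvalues greater than one.

Put $p=d/3$ and $U=U_{2p}$,
and let $n(x)$ be the number of eigenvalues of $U$ greater than $x$.
Then $n(x)\le dr$ for all $x$, and $n(x)=0$ for $x\ge2p$.
For $1\le x<2p$, choose $i=2p+1-\lfloor x\rfloor$.
Since $U\le U_i+(2p-i)I$, Weyl's monotonicity theorem gives
\[
n(x)\le(i+2)r\le(2p+4-x)r .
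\]
Integrating these bounds, we find
\begin{align}
\Tr U&=\int_0^\infty n(x)\,dx\le r(2p^2+11p),\label{eq:TrU}\\
\Tr U(U+p)^{-1}&=\int_0^\infty\frac{p\,n(x)}{(x+p)^2}\,dx\nonumber\\
&\le r\big[(2-\ln3)p+7\big].\label{eq:TrU2}
\end{align}

We now use $h=I$.
Let $U'=\sum_{a>2p}T_a$, so that $U'\le pI$.
Summing Eq.~(\ref{eq:rows}) over $a>2p$ gives $\Tr U'(U+p)^{-1}\le pr$.
Together with Eq.~(\ref{eq:TrU2}), this yields
\begin{align*}
\Tr U'&=p\Tr U'(U+p)^{-1}+\Tr U'U(U+p)^{-1}\\
&\le r\big[(3-\ln3)p^2+7p\big].
\end{align*}
Adding Eq.~(\ref{eq:TrU}), we see that the size is at most $(5-\ln3)p^2+18p$,
as claimed.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relations to the QNS assisted zero-error classical capacities}
\label{sec:QNS}

In this section, we determine the largest possible asymptotic advantage
of QNS correlations over shared entanglement.

Let $J_{AB}=\sum_{a,a'}\ket a\bra{a'}\otimes\cN(\ket a\bra{a'})$
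be the Choi-Jamio{\l}kowski matrix of $\cN$,
and let $P_{AB}$ project onto its support.
Duan and Wang~\cite{DWang15} defined $\widehat\Upsilon(\cN)$
as the maximum of $\Tr X_A$ subject to
\begin{gather*}
0\le U_{AB}\le X_A\otimes I_B,\qquad \Tr_AU_{AB}\le I_B,\\
\Tr P_{AB}(X_A\otimes I_B-U_{AB})=0 .
\end{gather*}
It measures the one-shot QNS assisted capacity
when a noiseless classical channel may be borrowed and repaid.
Requiring $\Tr_AU_{AB}=I_B$ gives the quantity $\Upsilon(\cN)\le\widehat\Upsilon(\cN)$
of Duan and Winter~\cite{DW16}.
We quote the following facts from Refs.~\cite{DW16,DWang15};
the inequality is stated in Proposition~9 of Ref.~\cite{DWang15}.

\begin{Lem}\label{Lem:QNS}
$\MNS(\cN)=\lfloor\Upsilon(\cN)\rfloor$, and
\[
\CNS(\cN)=\lim_{n\to\infty}\frac{\log\Upsilon(\cN^{\otimes n})}{n}
\ge\log\frac{d}{\|\Tr_AP_{AB}\|}.
\]
\end{Lem}

We first place the heralded capacity among these quantities.

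\begin{Prop}\label{Prop:chain}
For every channel $\cN$,
\[
\frac{d^2}{\dim S}\le\MH(\cN)\le\widehat\Upsilon(\cN)\le d^2 .
\]
\end{Prop}
\begin{proof}
The first inequality is Theorem~\ref{Thm:heralded}.
Given a heralded code, let $D_j$ be the projection on $B\otimes R$
onto the support of the output of $\rho_j$.
The $D_j$ are mutually orthogonal by Eq.~(\ref{eq:orth}). Set
\[
X_A=\sum_j(\Tr_R\rho_j)^T,\qquad U_{AB}=\sum_j\Tr_R[\rho_j^{T_A}D_j].
\]
The operator $\Tr_R[\rho^{T_A}D]$ is positive semidefinite whenever $\rho$ and $D$ are,
and its inner product with $J_{AB}$ is $\Tr[D\,(\cN\otimes\mathrm{id})(\rho)]$.
Applying this to $D_j$ and to $I-D_j$ gives the first and the last constraint.
Also,
\[
\Tr_AU_{AB}\le\sum_j\Tr_R[\sigma D_j]\le I_B .
\]
Since $\Tr X_A$ is the size of the code, $\MH(\cN)\le\widehat\Upsilon(\cN)$.

Finally, for any feasible pair, Eq.~(\ref{eq:dom}) gives
\[
\Tr X_A=\Tr J_{AB}U_{AB}\le d\Tr[\cN(I)\Tr_AU_{AB}]\le d^2 .\qedhere
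\]
\end{proof}

\begin{Thm}\label{Thm:gap}
Every channel $\cN$ satisfies
\begin{align}
\MNS(\cN)&\le9(\dim S)\,\MSE(\cN),\label{eq:gap1}\\
\CNS(\cN)&\le\CSE(\cN)+\log\dim S.\label{eq:gap2}
\end{align}
Moreover, with input and output dimensions unrestricted,
the supremum of $\CNS-\CSE$ is $\log m$ over channels with $\dim S=m$,
and it is $2\log\ell$ over channels with $\ell$ Kraus operators.
\end{Thm}
\begin{proof}
By Lemma~\ref{Lem:QNS} and Proposition~\ref{Prop:chain},
$\MNS(\cN)\le d^2$ and $\CNS(\cN)\le2\log d$.
Eqs.~(\ref{eq:gap1}) and~(\ref{eq:gap2}) then follow from
Theorem~\ref{Thm:oneshot} and Corollary~\ref{Cor:rate}.
Since $\dim S\le\ell^2$, both suprema are at most the stated values.

For the converse, let $S$ be any operator system on $A$ of dimension $m\le\ell^2$,
with Hermitian basis $I,s_1,\dots,s_{m-1}$.
Choose linearly independent traceless Hermitian $\ell\times\ell$ matrices
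$\tau_1,\dots,\tau_{m-1}$.
For small $\epsilon>0$, the operator
\[
Y_\epsilon=\frac{I}{\ell}+\epsilon\sum_\alpha\tau_\alpha\otimes s_\alpha
\]
on $B=\Complex^\ell\otimes\Complex^d$ is positive definite.
Let $E_i=Y_\epsilon^{1/2}(\ket i\otimes I)$ for $1\le i\le\ell$. Then
\[
E_i^\dagger E_j=\frac{\delta_{ij}}{\ell}I+\epsilon\sum_\alpha(\tau_\alpha)_{ij}s_\alpha .
\]
Thus $\sum_iE_i^\dagger E_i=I$,
and the $E_i$ define a channel $\cN_\epsilon$ whose noncommutative graph is $S$.

As $\epsilon\to0$, the $E_i$ converge to
the linearly independent operators $\ell^{-1/2}\ket i\otimes I$.
Hence $P_{AB}$ converges to the tensor product of $I_\ell$
with a maximally entangled state of Schmidt rank $d$,
and $\Tr_AP_{AB}\to I_B/d$.
By Lemma~\ref{Lem:QNS}, $\CNS(\cN_\epsilon)\to2\log d$.

Now take $d=m$, and let $S$ consist of all diagonal matrices.
By Lemma~\ref{Lem:algebra}, $\CSE(\cN_\epsilon)=\log m$,
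so $\CNS(\cN_\epsilon)-\CSE(\cN_\epsilon)\to\log m$.
The choice $m=\ell^2$ gives the second supremum.
\end{proof}

\begin{Rem}
The entanglement-assisted capacity with vanishing error is also at most $2\log d$.
By Corollary~\ref{Cor:rate}, insisting on zero error therefore costs
at most $\log\dim S$ bits per channel use, however large the input and output are.
\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

The qubit formula~(\ref{eq:PL}) is a case of equality in a general law:
shared entanglement achieves the zero-error rate $\log(d^2/\dim S)$
over every finite-dimensional channel.
For a single use, we obtained this number of messages up to a factor of nine
with deterministic encodings, and with no loss, as a supremum, with heralded encodings.
As a consequence, QNS correlations can add at most $\log\dim S$ to the asymptotic rate,
and this is best possible.

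The extreme gap is already approached with a qubit input.
Take $S=\cL(\Complex^2)$ and $\ell=2$ in the proof of Theorem~\ref{Thm:gap}.
The resulting channels have a four-dimensional output and $\CSE=0$,
while $\CNS$ tends to two bits.
For comparison, the Pauli channels with three nonzero probabilities in Ref.~\cite{PL16}
have the same noncommutative graph and a gap of $\log(4/3)$.

We have not settled whether $\MSE\ge\lceil d^2/\dim S\rceil$ holds without heralding.
It holds for qubit inputs~\cite{DSW13} and for classical channels,
and Theorem~\ref{Thm:maxent} shows that
a general proof cannot use maximally entangled states alone.
We also do not know whether the algebras of Proposition~\ref{Prop:tight}
are the only cases of equality in Corollary~\ref{Cor:rate}.
Finally, Proposition~\ref{Prop:generic} concerns isometric quantum codes only.
An extension to all codes, even with a worse constant, would show that
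$d^2/\dim S$ is the true order of $\MSE$ for almost every noncommutative graph.

\end{document}
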